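# Principal component analysis for Gaussian process posteriors with different priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

GP-PCA fits a flat subspace to a set of Gaussian process (GP) posteriors. Its result does not depend on the test inputs, because all tasks share one prior. This paper asks what happens when each task has its own hyperparameters, so that the posteriors can be mutually singular. For Matérn priors of a common smoothness on $\mathbb R^d$, we show that GP-PCA has a finite limit on dense test sets exactly when its rank reaches an explicit critical value. This value is at most $\lfloor d/4\rfloor+1$ for any number of tasks. At the critical rank, the limiting scores are determined by the hyperparameters alone. Below it, we find the exact order at which the loss diverges. For RBF priors with distinct length scales, the loss diverges at every rank short of a perfect fit, and on grids its order does not depend on the rank.

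## 1 Introduction

Meta-learning requires a description of how related tasks differ from one another. Ishibashi and Akaho (2021) obtain one by applying the e-PCA and m-PCA of information geometry (Collins et al., 2001; Akaho, 2004) to the GP posteriors of $I$ tasks. A GP has infinitely many coordinates, so the procedure could depend on the inputs at which the posteriors are evaluated. Their main theorem removes this dependence when all tasks have the same prior.

Amplitudes and length scales, however, are often fitted task by task. The Kullback–Leibler (KL) divergence between two posteriors is then typically infinite. This does not by itself rule out GP-PCA, because a flat subspace can pass through mutually singular distributions. We therefore ask how many components GP-PCA needs in order to remain finite, and what those components represent.

The table shows our answer for unit-variance kernels and $I\ge\lfloor d/4\rfloor+2$ tasks, evaluated on regular grids of $n$ points.

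| Priors | Critical rank | Order of the loss at a smaller rank $L$ |
|---|---|---|
| Common | $0$ | – |
| Matérn, distinct length scales | $\lfloor d/4\rfloor+1$ | $n^{1-4L/d}$, or $\log n$ if $4L=d$ |
| RBF, distinct length scales | $I-1$ | $n^{1+1/d}$ |

The table holds for both e-PCA and m-PCA, with one exception. If the Matérn smoothness is an integer not exceeding $d/4$, e-PCA needs one component fewer.

We also identify the required components. For example, take Matérn priors with $d\le3$ and rank one. An arbitrarily small difference between the length scales forces the limiting scores to be a fixed power of the length scales, whatever was observed.

Section 2 formulates the question. Section 3 treats Matérn priors and, for m-PCA, all priors with a common reproducing kernel Hilbert space (RKHS). Section 4 treats RBF priors. Section 5 discusses related works, and Section 6 concludes. The lemmas are proved in the appendices.

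## 2 GP-PCA and our setting

### 2.1 Gaussian process posteriors

Let $D\subset\mathbb R^d$ be a bounded set containing a closed cube $Q$. Task $i$ has a zero-mean GP prior with a continuous, strictly positive-definite kernel $k_i$. It has observations $y_{ix}$ on a finite set $X_i\subset D$, with noise variance $\beta_i^{-1}>0$.

An *evaluation set* is a finite set $X\subset D$ containing $X_0=\bigcup_iX_i$. We put
$$n=|X|,\qquad h=\max_{x\in Q}\operatorname{dist}(x,X).$$
A sequence of evaluation sets *fills* $D$ if $\operatorname{dist}(x,X)\to0$ for every $x\in D$. It is *regular* if $n\to\infty$ and $h=O(n^{-1/d})$.

The constant $C$, and the constants implied by $\lesssim$ and $\asymp$, may depend on the domain, the kernels, the data and $I$. They do not depend on $X$ or on the fitted subspace. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $s_m(\cdot)$ for the $m$-th singular value.

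Let $K_i=k_i(X,X)$, and let $e_x$ be the coordinate vectors. The posterior $p_i=\mathcal N(\mu_i,\Sigma_i)$ on $X$ satisfies
$$\Sigma_i^{-1}=K_i^{-1}+\beta_i\sum_{x\in X_i}e_xe_x^{\rm T},\qquad \Sigma_i^{-1}\mu_i=\beta_i\sum_{x\in X_i}y_{ix}e_x .$$
Since $e_xe_x^{\rm T}\preceq k_i(x,x)K_i^{-1}$, it follows that
$$C^{-1}K_i\preceq\Sigma_i\preceq K_i,\qquad \mu_i^{\rm T}\Sigma_i^{-1}\mu_i\le C,\qquad \operatorname{rank}(\Sigma_i^{\pm1}-K_i^{\pm1})\le|X_i|. \tag{1}$$

### 2.2 GP-PCA in terms of score spaces

A Gaussian distribution $q=\mathcal N(\tilde\mu,\tilde\Sigma)$ has the e-coordinate $(\tilde\Sigma^{-1}\tilde\mu,-\frac12\tilde\Sigma^{-1})$ and the m-coordinate $(\tilde\mu,\tilde\Sigma+\tilde\mu\tilde\mu^{\rm T})$. We treat both versions of GP-PCA at once by using a sign $\varepsilon$:

- GP-ePCA ($\varepsilon=-1$) uses e-coordinates and the loss $d_i(q)=D_{\rm KL}[p_i\|q]$.
- GP-mPCA ($\varepsilon=+1$) uses m-coordinates and the loss $d_i(q)=D_{\rm KL}[q\|p_i]$.

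At rank $L$, the fitted distribution $q_i$ has the coordinate $u_0+\sum_{l=1}^Lw_{il}u_l$. The scores $w_{il}$ matter only through the span of their columns and the vector $\mathbf 1=(1,\dots,1)^{\rm T}$.

**Definition 1.** A *score space* is a subspace $V\subset\mathbb R^I$ containing $\mathbf 1$. Gaussian distributions $q_1,\dots,q_I$ are *feasible* for $V$ if, for every $c\in V^\perp$, the combination of their coordinates with coefficients $c_i$ vanishes. For $0\le L\le I-1$, we define
$$E_X(V)=\min_{\text{feasible}}\sum_id_i(q_i),\qquad E_{X,L}=\min_{\dim V=L+1}E_X(V).$$

The minima exist because each $d_i$ has compact sublevel sets and the score spaces of a given dimension form a compact set. We denote an optimal score space by $\hat V_X$.

Let $\varphi(\lambda)=\lambda-1-\log\lambda$, and let $\lambda_m$ be the eigenvalues of $\Sigma_i^{-\varepsilon/2}\tilde\Sigma^{\varepsilon}\Sigma_i^{-\varepsilon/2}$. Then
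$$2d_i(q)=\sum_m\varphi(\lambda_m)+(\tilde\mu-\mu_i)^{\rm T}M(\tilde\mu-\mu_i), \tag{2}$$
where $M=\tilde\Sigma^{-1}$ for $\varepsilon=-1$ and $M=\Sigma_i^{-1}$ for $\varepsilon=1$. We will use the elementary inequality
$$\varphi(1+z)\ge\tfrac14\min(z^2,|z|). \tag{3}$$
In both versions, feasibility implies
$$\operatorname{rank}\Big(\sum_ic_i\tilde\Sigma_i^{\varepsilon}\Big)\le I\qquad(c\in V^\perp). \tag{4}$$

### 2.3 Our question

**Definition 2.** The *critical rank* $r$ is the smallest $L$ for which $\sup_XE_{X,L}<\infty$.

The simplest case can be solved exactly. If $k_i=\tau_ik$, then
$$E_X(V)=E_{X_0}(V)+\frac{n-|X_0|}{2}\min_{v\in V,\ v>0}\sum_i\varphi(v_i/\tau_i^{\varepsilon}).$$
To see this, replace the test values by their residuals given $f(X_0)$, whitened under $k$. This linear map is common to all tasks. Under $p_i$, the residuals are independent $\mathcal N(0,\tau_i)$ variables, independent of $f(X_0)$. For fixed $V$, the problem is convex in the coordinates and invariant under orthogonal transformations of the residuals. Averaging over these transformations gives a solution of the same product form, and the formula follows.

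For a common prior, the second term vanishes, as in Ishibashi and Akaho (2021). Otherwise, every test point pulls $V$ toward the vector $(\tau_i^\varepsilon)_i$. This argument is not available when the length scales differ.

## 3 GP-PCA for Matérn priors

### 3.1 The critical rank and the limiting scores

Fix a smoothness $\nu>0$, put $\alpha=\nu+d/2$, and let
$$k_i(x,x')=(2\pi)^{-d}\int e^{\mathrm i\omega\cdot(x-x')}\,\tau_i(\kappa_i^2+|\omega|^2)^{-\alpha}\,d\omega .$$
Here $\kappa_i>0$ is the inverse length scale, and $\tau_i$ is proportional to $k_i(x,x)\kappa_i^{2\nu}$. For $0\le j\le J:=\lfloor d/4\rfloor$, define
$$v_j=(\tau_i^{\varepsilon}\kappa_i^{2j})_{i=1}^I,\qquad V_j=\operatorname{span}(\mathbf 1,v_0,\dots,v_j),\qquad G_j(t)=\sum_{1\le m\le t}m^{-4j/d}.$$
For large $t$, $G_j(t)$ has order $t^{1-4j/d}$ if $4j<d$, and order $\log t$ if $4j=d$.

**Theorem 1.** *The following statements hold for both GP-ePCA and GP-mPCA.*

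*(a) For every evaluation set $X$ and every score space $V$,*
$$\sum_{j=0}^JG_j(h^{-d})\operatorname{dist}(v_j,V)^2\ \lesssim\ 1+E_X(V)\ \lesssim\ 1+\sum_{j=0}^JG_j(n)\operatorname{dist}(v_j,V)^2 .$$

*(b) The critical rank is $r=\dim V_J-1$. If $L<r$, then $E_{X,L}\to\infty$ whenever $h\to0$. Along regular sequences, $E_{X,L}\asymp G_j(n)$ for large $n$, where $j$ is the first index with $\dim V_j>L+1$.*

*(c) Let $L\ge r$ and let $X$ fill $D$. Then $E_{X,L}$ converges to a finite limit that does not depend on the sequence, and*
$$\operatorname{dist}(v_j,\hat V_X)^2\lesssim 1/G_j(h^{-d})\qquad(0\le j\le J).$$
*If $L=r$, then $\hat V_X\to V_J$ for any observations. In that case the fitted means and covariances also converge, at all inputs that eventually remain in $X$.*

Thus, in the limit, $r$ of the $L$ score directions are prescribed by the hyperparameters.

**Corollary 1.** *Suppose that $k_i(x,x)=1$ and that the $\kappa_i$ take $I'$ distinct values. Then $r=\min(I'-1,J+1)$, and the index in Theorem 1(b) is $j=L$. The only exception is GP-ePCA with $\nu\in\{1,\dots,J\}$, for which $r=\min(I'-1,J)$.*

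*Proof.* The space $V_j$ is spanned by the powers of $\kappa_i^2$ with exponents $0,\varepsilon\nu,\varepsilon\nu+1,\dots,\varepsilon\nu+j$. A generalized Vandermonde matrix with distinct positive nodes and distinct real exponents has full rank. Two exponents coincide only in the exceptional case. ∎

### 3.2 Proof of Theorem 1

We divide the argument into three steps.

- **(S1)** The KL loss is comparable to a least-squares loss, uniformly in $X$ and $V$.
- **(S2)** Up to a bounded remainder, the Matérn covariance matrices and their inverses are combinations of $J+1$ matrices that cannot cancel one another.
- **(S3)** Convergence of the remainder implies convergence of GP-PCA.

We call the priors *comparable* if $C^{-1}k\preceq k_i\preceq Ck$ for a continuous reference kernel $k$. Equivalently, they have the same RKHS as a set. Put $K=k(X,X)$ and $A_i=K^{-1/2}K_iK^{-1/2}$.

Let $\mathcal H$ be the Hilbert space generated by vectors $\delta_x$, $x\in D$, with $\langle\delta_x,\delta_{x'}\rangle=k(x,x')$. Then $k_i(x,x')=\langle\mathbf A_i\delta_x,\delta_{x'}\rangle$ for a bounded, invertible, positive operator $\mathbf A_i$. Let $P$ be the orthogonal projection onto $\mathcal H_X=\operatorname{span}\{\delta_x:x\in X\}$. The isometry $\sum u_x\delta_x\mapsto K^{1/2}u$ identifies $A_i$ with $P\mathbf A_iP$. Inverses of such operators are taken on $\mathcal H_X$ and extended by zero. When $X$ fills $D$, continuity of $k$ gives $P\to1$ strongly on $\mathcal H$.

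**Lemma 1.** *For comparable priors,*
$$1+E_X(V)\asymp1+\max_{c\in V^\perp,\ |c|\le1}\Big\|\sum_ic_iA_i^{\varepsilon}\Big\|_F^2 .$$

For Matérn priors, put
$$\kappa_0=\min_i\kappa_i,\qquad t_i=\kappa_i^2-\kappa_0^2,\qquad \Lambda=\kappa_0^2-\Delta,\qquad B=\Lambda^{-1}.$$
We take $k$ to be the Matérn kernel with $\tau=1$ and $\kappa=\kappa_0$. Then $\mathcal H$ is a subspace of $H^{-\alpha}(\mathbb R^d)$ with the norm $\|u\|=\|\Lambda^{-\alpha/2}u\|_{L^2}$, and we regard $P$ as a projection of this larger space. We have
$$A_i=\tau_iA(t_i),\qquad A(t)=P(1+tB)^{-\alpha}P,$$
so the priors are comparable. Consider the Taylor expansion
$$A(t)^{\varepsilon}=\sum_{j=0}^Jt^jT_j+\mathcal R(t).$$
Since $P$ and $B$ do not commute, $A(t)^{-1}$ differs from $P(1+tB)^\alpha P$. This is the main difficulty for GP-ePCA.

**Lemma 2.** *We have $\|T_j\|_F^2\lesssim G_j(n)$ and $\|\mathcal R(t_i)\|_F\lesssim1$. When $X$ fills $D$, $\mathcal R(t_i)$ converges in $\|\cdot\|_F$.*

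**Lemma 3.** *Uniformly in $a\in\mathbb R^{J+1}$,*
$$\sum_ja_j^2G_j(h^{-d})\lesssim|a|^2+\Big\|\sum_ja_jT_j\Big\|_F^2 .$$

**Lemma 4.** *Let the priors be comparable. Suppose that a score space $V_*$ has the following properties along every sequence filling $D$:*

1. *For each $c\in V_*^\perp$, $\sum_ic_iA_i^\varepsilon$ converges in $\|\cdot\|_F$.*
2. *If $E_X(V_X)$ is bounded, then every limit point of $V_X$ contains $V_*$.*

*Then, for $L\ge\dim V_*-1$, $E_{X,L}$ has a finite limit that does not depend on the sequence. Along any subsequence on which $\hat V_X$ converges, the fitted means and covariances converge in the sense of Theorem 1(c).*

The four lemmas are proved in Appendix B.

To prove (a), put $v_j'=(\tau_i^\varepsilon t_i^j)_i$. Then
$$\sum_ic_iA_i^\varepsilon=\sum_j\langle c,v_j'\rangle T_j+\sum_ic_i\tau_i^\varepsilon\mathcal R(t_i). \tag{5}$$
The maximum of $|\langle c,v_j'\rangle|$ over the unit ball of $V^\perp$ is $\operatorname{dist}(v_j',V)$. Hence Lemmas 1–3 give (a) with $v_j'$ in place of $v_j$. The two families are related by a unit triangular matrix, and $G_0\ge\dots\ge G_J$. The weighted sums are therefore comparable, which proves (a).

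For (b), suppose that $\dim V_j>L+1$. By compactness, $\sum_{l\le j}\operatorname{dist}(v_l,V)^2$ is bounded away from zero over score spaces of dimension $L+1$. Thus $1+E_{X,L}\gtrsim G_j(h^{-d})$. For the first such $j$, we can choose $V$ to contain $v_0,\dots,v_{j-1}$, which gives $E_{X,L}\lesssim G_j(n)$. If $L\ge\dim V_J-1$, choosing $V\supset V_J$ gives a bounded loss.

For (c), the distance bound follows from (a) and the boundedness of the loss. The remaining claims follow from Lemma 4 with $V_*=V_J$. Its first condition holds by (5) and Lemma 2, and its second condition holds by (a). ∎

### 3.3 GP-mPCA for general comparable priors

For GP-mPCA, the critical rank has a description that requires no stationarity. We identify $\mathcal H$ with the common RKHS, so that $\mathcal H\otimes\mathcal H$ is a space of functions on $D\times D$.

**Theorem 2.** *For comparable priors, the critical rank $r$ of GP-mPCA is the dimension of the affine hull of $k_1,\dots,k_I$ modulo $\mathcal H\otimes\mathcal H$. When $X$ fills $D$, $E_{X,L}$ diverges for $L<r$. For $L\ge r$, it converges to a finite limit that does not depend on the sequence.*

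*Proof.* The function $\sum c_ik_i$ belongs to $\mathcal H\otimes\mathcal H$ exactly when $\sum c_i\mathbf A_i$ is Hilbert–Schmidt. Let $V_*^\perp$ be the space of such $c$ with $c\perp\mathbf 1$. The stated dimension is $\dim V_*-1$.

For $c\in V_*^\perp$, the operators $P(\sum c_i\mathbf A_i)P$ are bounded in $\|\cdot\|_F$, and they converge in this norm when $X$ fills $D$. Thus $E_X(V_*)\lesssim1$ by Lemma 1, and the first condition of Lemma 4 holds.

Suppose next that $E_X(V_X)\lesssim1$ and $V_X\to V$. Any $c\in V^\perp$ is a limit of vectors $c_X\in V_X^\perp$. The operators $\sum_i c_{X,i}A_i$ converge strongly to $\sum c_i\mathbf A_i$, and they are bounded in $\|\cdot\|_F$ by Lemma 1. Their limit is therefore Hilbert–Schmidt, so $V\supset V_*$. This gives the second condition of Lemma 4, and also the divergence for $L<\dim V_*-1$. ∎

The condition $r=0$ is the Feldman–Hájek criterion for equivalence of the priors. Theorem 2 extends that criterion to every rank.

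## 4 GP-PCA for RBF priors

### 4.1 Divergence at every nontrivial rank

We now take $k_i(x,x')=\sigma_i^2\exp(-|x-x'|^2/2\ell_i^2)$, the kernel family used in the experiments of Ishibashi and Akaho (2021). A *grid* is a product of $d$ subsets of $\mathbb R$ of equal size.

**Theorem 3.** *Suppose that the $\ell_i$ take $I'$ distinct values, and let $L<I'-1$. For both versions of GP-PCA and all evaluation sets with sufficiently small $h$,*
$$E_{X,L}\gtrsim h^{-d-1}.$$
*Along regular sequences of grids, $E_{X,L}\asymp n^{1+1/d}$ for large $n$. In particular, $r=I-1$ when all length scales are distinct.*

Any $I$ points lie on a flat subspace of dimension $I-1$. With distinct length scales, the loss therefore stays bounded only if there is no dimensionality reduction.

### 4.2 Proof of Theorem 3

We show that, in every linear relation among the tasks, one task dominates the others on a large subspace. Matrices are regarded as Hermitian forms on $\mathbb C^X$. The following lemmas are proved in Appendix B.

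**Lemma 5.** *Let $c\in V^\perp$, and let $\rho$ exceed a sufficiently large constant. Suppose that, for some $i$,*
$$|c_i|K_i^\varepsilon\succ\rho^4\sum_{i'\ne i}|c_{i'}|K_{i'}^\varepsilon$$
*on a subspace $\mathcal U$. Then $E_X(V)\ge\frac12(\dim\mathcal U-I)(\log\rho-1)$.*

**Lemma 6.** *There are constants $R,\eta>0$ and $\gamma_i>0$, with distinct $\gamma_i$ for distinct $\ell_i$, such that the following holds for small $h$. Let*
$$\Gamma=\{(x,z)\in R\mathbb Z^d\times R\mathbb Z^d:\ |x|^2,|z|^2\le\eta/h\}.$$
*There is one linear map $a\mapsto u_a$ from $\mathbb C^\Gamma$ to $\mathbb C^X$ such that, for every $i$,*
$$u_a^*K_i^\varepsilon u_a\asymp|a|_i^2:=\sum_{(x,z)\in\Gamma}e^{\gamma_i|z|^2}|a_{xz}|^2 .$$

**Lemma 7.** *On a grid of $N^d$ points in $D$, $K_i\preceq C^NK_{i'}$ for all $i,i'$.*

Choose one task for each length scale. If $\dim V=L+1<I'$, some nonzero $c\in V^\perp$ is supported on these tasks. Consider the functions
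$$t\mapsto\log|c_i|+\gamma_it\qquad(c_i\ne0).$$
They have distinct slopes, so they have at most $I^2$ crossing points. Hence $[0,\eta/h]$ contains an open interval of length $\eta/((I^2+1)h)$ without a crossing. On its middle third, one function exceeds all the others by an amount $\gtrsim1/h$, uniformly in $c$.

The number of $(x,z)\in\Gamma$ with $|z|^2$ in this middle third is $\gtrsim h^{-d}$. Let $\mathcal U$ consist of the $u_a$ with $a$ supported on these points. By Lemma 6, the map $a\mapsto u_a$ is injective, and Lemma 5 applies with $\log\rho\gtrsim1/h$. This gives $E_X(V)\gtrsim h^{-d-1}$.

For the upper bound, fit every task by the single distribution $\mathcal N(0,\tilde\Sigma)$ with $\tilde\Sigma^{-\varepsilon}=\sum_i\Sigma_i^{-\varepsilon}$. By (1) and Lemma 7, all eigenvalues in (2) lie in $[C^{-N},1]$, and the mean terms are bounded. Therefore $E_{X,L}\le E_{X,0}\lesssim nN=n^{1+1/d}$. ∎

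## 5 Related works

The case $L=0$ of our question is the equivalence problem for Gaussian measures (Feldman, 1958; Hájek, 1958). For Matérn fields, it was solved by Zhang (2004) for $d\le3$, by Anderes (2010) for $d>4$, and by Pillai (2026) for $d=4$. Bolin and Kirchner (2023) treated fields defined by elliptic operators with boundary conditions.

The closest work is that of Castruccio (2026a). It shows that equivalence is decided by the high-frequency expansion of the spectral density up to relative order $d/2$. For $\varepsilon=1$, our vectors $v_j$ list the coefficients of that expansion across the tasks, up to constants. The orders $G_j(n)$ appear as Fisher information rates in Castruccio (2026b), whose general bound for irregular designs reaches the intermediate orders up to a subpolynomial factor.

The threshold $4j\le d$ and these orders are thus known from estimation theory. Our results concern positive rank, where the fitted distributions are arbitrary Gaussians and the scores are optimized as well. This requires control of all linear combinations of the covariance matrices and of their inverses. Lemmas 2 and 3 provide it within constant factors on every regular sequence.

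For the RBF kernel, Qaqish et al. (2026) give a sharp fixed-domain theory of maximum likelihood estimation. Theorem 3 concerns a different property, namely the absence of approximate linear relations among several length scales.

Latz et al. (2019) and Kressner et al. (2020) approximate Matérn and RBF covariances by short expansions that separate the inputs from the length scale. Theorems 1 and 3 describe the limits of such expansions when the error is measured by KL divergence.

Our proofs use several established ideas. These are the zeros inequality of scattered data approximation (Narcowich et al., 2005), the polynomial norming argument of Madych and Nelson (1992), and the embedding of Calvo and Oller (1990). Lemma 4 follows the usual scheme of $\Gamma$-convergence, and Lemma 6 uses Gaussian wave packets.

## 6 Conclusion

We determined when GP-PCA remains well defined without a common prior. For Matérn priors of a common smoothness, at most $\lfloor d/4\rfloor+1$ components absorb the singularity between the tasks, and their limiting scores are explicit functions of the hyperparameters. For RBF priors with distinct length scales, no reduction of dimension keeps the loss bounded.

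Our results keep the tasks and their data fixed. They do not cover Matérn priors of different smoothness, and the general formula of Theorem 2 is proved only for GP-mPCA.

## Appendix A: Auxiliary inequalities

**Singular values.** Let $\Omega$ be an open ball containing $D$. Let $\Pi$ be the projection of $H^{-\alpha}(\mathbb R^d)$ onto the closed span of $\{\delta_x:x\in\Omega\}$. Its range is the dual of $H^\alpha(\Omega)$. It contains $\mathcal H_X$ and all $L^2$ functions supported in $Q$.

For $l>0$, the embedding $H^{\alpha+l}(\Omega)\to H^\alpha(\Omega)$ has singular values $\lesssim m^{-l/d}$ (Edmunds and Triebel, 1996, Section 3.3). Its dual is $B^{l/2}\Pi$, up to isomorphisms. Hence
$$s_m(\Pi B^l\Pi)\lesssim m^{-2l/d}. \tag{6}$$
We combine such bounds by using
$$s_{m+m'-1}(ST)\le s_m(S)s_{m'}(T),\qquad s_{m+m'-1}(S+T)\le s_m(S)+s_{m'}(T).$$

**Zeros inequality.** For small $h$ and every $u\in L^2$ supported in $Q$,
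$$\|(1-P)u\|\lesssim h^\alpha\|u\|_{L^2}. \tag{7}$$
We include the standard proof to cover all $\alpha>d/2$. By duality, it suffices to show $\|f\|_{L^2(Q)}\lesssim h^\alpha\|f\|_{H^\alpha}$ for $f$ vanishing on $X$.

Suppose first that $f$ vanishes on an $\eta$-dense subset of the unit cube. The Sobolev embedding into a Hölder space gives, on that cube,
$$\|f\|_{L^2}\le C\eta^\theta(\|f\|_{L^2}+|f|_\alpha)$$
for some $\theta>0$. Here $|\cdot|_\alpha$ is the top-order Sobolev–Slobodeckij seminorm. For a fixed small $\eta$, this implies $\|f\|_{L^2}\le|f|_\alpha$. Now divide $Q$ into equal cubes whose side is a sufficiently large, bounded multiple of $h$. Rescaling the last inequality to each cube and summing the squares proves (7).

**Polynomial norming.** Madych and Nelson (1992, Lemma 1) prove the following, with a constant $g_d$ depending only on $d$. Divide $Q$ into $q^d$ equal cubes, where $q\ge g_dN$, and let $Y\subset Q$ meet each of them. Then
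$$\sup_Q|p|\le e^{2dg_dN}\sup_Y|p|$$
for all polynomials $p$ of degree less than $N$.

For small $h$, we can take $Y=X\cap Q$ and an integer $N\asymp1/h$. Place the origin at the center of $Q$. The coefficients of $p$ are at most $C^N\sup_Q|p|$. Therefore, for $\rho\ge1$,
$$|p(w)|\le(C\rho)^N\max_{X\cap Q}|p|\qquad(w\in\mathbb C^d,\ |w|\le\rho,\ \deg p<N). \tag{8}$$

## Appendix B: Proof of lemmas

Throughout, $(\pi_{ii'})$ denotes the matrix of the orthogonal projection onto $V^\perp$.

### B.1 Proof of Lemma 1

Apply the change of variables $f\mapsto K^{-1/2}f$, which preserves the loss and feasibility. Put $Y_i=\Sigma_i^\varepsilon$. By (1), there is a constant $b>0$ such that
$$2b\preceq Y_i\preceq C,\qquad|\mu_i|\le C,\qquad\|Y_i-A_i^\varepsilon\|_F\le C.$$
It therefore suffices to compare $E=E_X(V)$ with $F=\max_c\|\sum c_iY_i\|_F^2$, where $c$ ranges over the unit ball of $V^\perp$.

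Take an optimal fit, and split the eigenvalues in (2) according to whether $|\lambda_m-1|\le1$. By (3), $\tilde\Sigma_i^\varepsilon-Y_i$ is the sum of a matrix with squared Frobenius norm $\lesssim E$ and a matrix of rank at most $8E$. By (4), $\sum c_iY_i$ is then within Frobenius distance $C\sqrt E$ of a matrix of rank $\lesssim1+E$. Its operator norm is bounded, so the Eckart–Young theorem gives $F\lesssim1+E$.

Conversely, put $Z_i=\sum_{i'}\pi_{ii'}Y_{i'}$. Then $\|Z_i\|\le C$ and $\|Z_i\|_F^2\le F$. Define
$$\tilde\mu_i=0,\qquad\tilde\Sigma_i^\varepsilon=Y_i-Z_i+\frac1{4b}\sum_{i'}Z_{i'}^2 .$$
Since $-z+z^2/(4b)\ge-b$, we have $b\preceq\tilde\Sigma_i^\varepsilon\preceq C$. The fit is feasible because $\sum c_iZ_i=\sum c_iY_i$ and $\sum c_i=0$ for $c\in V^\perp$.

Moreover, $\|\tilde\Sigma_i^\varepsilon-Y_i\|_F^2\lesssim F$. On compact subsets of $(0,\infty)$ we have $\varphi(\lambda)\lesssim(\lambda-1)^2$. Hence (2) gives $E\lesssim1+F$. ∎

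### B.2 Proof of Lemma 2

We have $T_0=P$. For $j\ge1$, the derivative $\partial_t^jA(t)^\varepsilon$ is a fixed linear combination of products of the factors
$$A(t)^{-1}\qquad\text{and}\qquad PB^l(1+tB)^{-\alpha-l}P\quad(l\ge1),$$
where the exponents $l$ in each product sum to $j$. For $0\le t\le\max_i t_i$, the first factor is bounded. The second lies between $0$ and $PB^lP$. By (6),
$$s_m\big(\partial_t^jA(t)^\varepsilon\big)\lesssim m^{-2j/d}. \tag{9}$$
These operators have rank at most $n$, so $\|T_j\|_F^2\lesssim G_j(n)$. For $j=J+1$, the right-hand side of (9) is square-summable. Taylor's formula with integral remainder then bounds $\|\mathcal R(t_i)\|_F$.

Let $X$ fill $D$. On $\mathcal H$, the operators $A(t)+1-P$ are uniformly positive and converge strongly. Hence the self-adjoint operators $A(t)^{-1}$ converge strongly. The other factors are compressions of fixed compact operators, so they converge in operator norm.

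It follows that $\partial_t^{J+1}A(t)^\varepsilon$ converges in operator norm. By (9) and dominated convergence over $m$, it converges in $\|\cdot\|_F$. Dominated convergence in the integral remainder completes the proof. ∎

### B.3 Proof of Lemma 3

The claim is trivial when $h$ is bounded below, so let $h$ be small. Put $T=\sum_ja_jT_j$.

Each $T_j$ is a linear combination of words $PB^{l_1}P\cdots PB^{l_s}P$ with $l_1+\dots+l_s=j$. The empty word is $P$. The coefficients do not depend on $P$ or $B$. Taking $P=1$ shows that they sum to
$$b_j=\binom{-\varepsilon\alpha}{j},$$
which is nonzero because $j<\alpha$. We construct a large subspace on which $T$ acts approximately as $\sum a_jb_jB^j$.

**Test functions.** Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ and an integer $M\ge J+1+\alpha/2$. Let $R\ge R_0$, where $R_0$ is a large constant. Consider the span of the functions $\phi(Rx-z)$, $z\in\mathbb Z^d$, whose cells $(z+[0,1]^d)/R$ lie in $Q$. Its dimension is $\asymp R^d$.

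Take $v$ in this span with $\|v\|_{L^2}=1$, and put
$$u=\Lambda^Mv,\qquad g=\max_j|a_j|R^{-2j}.$$
The supports are disjoint, so $\|\Lambda^sv\|_{L^2}\lesssim R^{2s}$ for integers $0\le s\le M$. Hölder's inequality extends this to real $s\in[0,M]$. In particular, $\|u\|\lesssim R^{2M-\alpha}$.

**Main term.** Let $w=\sum_ja_jb_j\Lambda^{J-j}v$. This function is obtained from $v$ by replacing $\phi$ with
$$R^{2J}\sum_ja_jb_jR^{-2j}(\kappa_0^2R^{-2}-\Delta)^{J-j}\phi .$$
The functions $\phi,\Delta\phi,\dots,\Delta^J\phi$ are linearly independent, as their Fourier transforms show. For large $R_0$, this gives $\|w\|_{L^2}\gtrsim R^{2J}g$.

Poincaré's inequality on each cell gives $\langle\Lambda w,w\rangle_{L^2}\ge R^2\|w\|_{L^2}^2$. Since $2(M-J)-\alpha\ge1$, Jensen's inequality yields
$$\Big\|\sum_ja_jb_jB^ju\Big\|=\langle\Lambda^{2(M-J)-\alpha}w,w\rangle_{L^2}^{1/2}\gtrsim R^{2M-\alpha}g. \tag{10}$$

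**Error terms.** For each word, telescoping gives
$$B^ju-PB^{l_1}P\cdots PB^{l_s}Pu=\sum_{e=0}^s(PB^{l_1})\cdots(PB^{l_e})\,(1-P)B^{j-l_1-\dots-l_e}u .$$
Consider one term, and write $l=l_1+\dots+l_e$. The function $B^{j-l}u=\Lambda^{M-j+l}v$ is supported in $Q$. Thus $(1-P)B^{j-l}u$ lies in the range of $\Pi$. By (7), its norm is $\lesssim h^\alpha R^{2(M-j+l)}$.

On the range of $\Pi$, the operator in front has singular values $\lesssim m^{-2l/d}$ by (6). For any fixed $\eta>0$, we can remove its leading singular directions by imposing at most $\eta R^d$ linear conditions on $v$. The term then has norm at most $C_\eta h^\alpha R^{2M-2j}$.

The total number of terms is bounded. Choose $\eta$ so that all the conditions together leave a subspace of dimension $\gtrsim R^d$. On this subspace,
$$\Big\|Tu-\sum_ja_jb_jB^ju\Big\|\lesssim(hR)^\alpha R^{2M-\alpha}g .$$

**Conclusion.** If $hR$ is below a small constant, (10) gives $\|Tu\|\gtrsim g\|u\|$ on this subspace. The map $v\mapsto u$ is injective. Taking $R\asymp m^{1/d}$ in the min–max principle, we obtain
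$$s_m(T)\gtrsim\max_j|a_j|m^{-2j/d}\qquad(C\le m\le C^{-1}h^{-d}).$$
Summing the squares over this range proves the lemma. ∎

### B.4 Proof of Lemma 4

**Reformulation.** We use the variables of B.1, so that all distributions live on $\mathcal H_X$. Following Calvo and Oller (1990), associate with $q=\mathcal N(\tilde\mu,\tilde\Sigma)$ the operators
$$M(q)=\begin{pmatrix}\tilde\Sigma+\tilde\mu\tilde\mu^{\rm T}&\tilde\mu\\ \tilde\mu^{\rm T}&1\end{pmatrix},\qquad M(q)^{-1}=\begin{pmatrix}\tilde\Sigma^{-1}&-\tilde\Sigma^{-1}\tilde\mu\\ -\tilde\mu^{\rm T}\tilde\Sigma^{-1}&1+\tilde\mu^{\rm T}\tilde\Sigma^{-1}\tilde\mu\end{pmatrix}.$$
We call the last diagonal entry the *corner*. The operator $M(q)$ is the covariance of a pair $(f,t)$ with $t\sim\mathcal N(0,1)$ and $f\mid t\sim\mathcal N(t\tilde\mu,\tilde\Sigma)$. By the chain rule, this embedding preserves KL divergence. Changing the corner of $M(q)^{-1}$ changes only the variance of $t$, which can only increase the divergence.

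Put $Y_i=M(p_i)^\varepsilon$. The posterior mean is a fixed combination of the vectors $A_i\delta_x=P\mathbf A_i\delta_x$, $x\in X_i$. Likewise, $\Sigma_i-A_i$ is a fixed combination of their tensor products. The quantities $\Sigma_i^{-1}-A_i^{-1}$ and $\Sigma_i^{-1}\mu_i$ do not depend on $X$. Therefore $Y_i-(A_i^\varepsilon\oplus0)$ converges in $\|\cdot\|_F$.

Let $\bar Y_i$ extend $Y_i$ to $\mathcal H\oplus\mathbb R$ by the identity. These operators are uniformly bounded above and below. They converge strongly to an operator $Y_i^\infty$ that does not depend on the sequence. Consequently, the self-adjoint maps
$$\Xi\mapsto\bar Y_i^{-1/2}\,\Xi\,\bar Y_i^{-1/2}$$
converge strongly on the space of Hilbert–Schmidt operators. They therefore preserve both norm convergence and weak convergence of their arguments.

For a self-adjoint Hilbert–Schmidt operator $Z$ with eigenvalues $z_m$, put $\Psi(Z)=\frac12\sum_m\varphi(1+z_m)$. We set $\Psi(Z)=\infty$ unless $1+Z\succ0$. The function $\Psi$ is continuous into $[0,\infty]$, by continuity of the regularized determinant $\det_2$ (Simon, 2005, Chapter 9). Where it is finite,
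$$\Psi(Z')-\Psi(Z)-\tfrac12\operatorname{tr}\big[Z(1+Z)^{-1}(Z'-Z)\big]=\Psi\big((1+Z)^{-1/2}(Z'-Z)(1+Z)^{-1/2}\big). \tag{11}$$
This identity holds for matrices and extends by continuity. Thus $\Psi$ is strictly convex and weakly lower semicontinuous. By (3), its sublevel sets are bounded, and $\Psi(Z)\to0$ implies $\|Z\|_F\to0$.

We can now write
$$E_X(V)=\min\sum_i\Psi\big(\bar Y_i^{-1/2}\Xi_i\bar Y_i^{-1/2}\big),$$
where the $\Xi_i$ are self-adjoint operators on $\mathcal H_X\oplus\mathbb R$. The constraint is that $\sum c_i(Y_i+\Xi_i)$ vanishes off the corner for every $c\in V^\perp$. For $\varepsilon=1$, the corners of the $\Xi_i$ must also vanish.

Define $E_\infty(V)$ as the infimum of the same problem with $Y_i^\infty$ in place of $Y_i$ and $\bar Y_i$, over Hilbert–Schmidt operators $\Xi_i$ on $\mathcal H\oplus\mathbb R$.

**Lower limit.** Suppose that $V_X\to V$ and that $E_X(V_X)$ is bounded. The optimal $\Xi_i$ are bounded in $\|\cdot\|_F$, so they have weak limits along a subsequence. The constraints pass to the limit. Lower semicontinuity gives
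$$E_\infty(V)\le\liminf E_X(V_X).$$

**Upper limit.** Let $V\supset V_*$. By the first condition and Lemma 1, $E_X(V)$ is bounded, so $E_\infty(V)<\infty$. Take admissible $\Xi_i$ of finite cost for the limit problem. Their compressions $\Xi_i'$ to $\mathcal H_X\oplus\mathbb R$ converge to $\Xi_i$ in $\|\cdot\|_F$.

Subtract from $\Xi_i'$ the off-corner part of $\sum_{i'}\pi_{ii'}(Y_{i'}+\Xi'_{i'})$. This restores the constraints. The correction tends to zero in $\|\cdot\|_F$, by the first condition and the admissibility of the $\Xi_i$. Continuity of $\Psi$ gives
$$\limsup E_X(V)\le E_\infty(V).$$

**Conclusion.** The two limits and the second condition show that
$$E_{X,L}\to\min\{E_\infty(V):\ V\supset V_*,\ \dim V=L+1\}<\infty .$$
Suppose that $\hat V_X\to V$. The optimal $\Xi_i$ then converge weakly to the unique minimizer for $E_\infty(V)$. The total cost converges and each term is lower semicontinuous, so each term converges. By (11), the $\Xi_i$ converge in $\|\cdot\|_F$.

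Hence the operators $\bar Y_i+\Xi_i$ are eventually uniformly positive, and both they and their inverses converge strongly. On $\mathcal H_X\oplus\mathbb R$ they equal $M(q_i)^\varepsilon$. The fitted means and covariances therefore converge. ∎

### B.5 Proof of Lemma 5

By (1), for large $\rho$ we have
$$|c_i|\Sigma_i^\varepsilon\succ\rho^2\sum_{i'\ne i}|c_{i'}|\Sigma_{i'}^\varepsilon\quad\text{on }\mathcal U.$$
Take an optimal fit. Let $m$ be the total number, over all tasks, of eigenvalues in (2) outside $[1/\rho,\rho]$. Each of them satisfies $\varphi(\lambda)\ge\log\rho-1$. It therefore suffices to prove $m\ge\dim\mathcal U-I$.

On a subspace of codimension at most $m$, every task satisfies
$$\rho^{-1}\Sigma_{i'}^\varepsilon\preceq\tilde\Sigma_{i'}^\varepsilon\preceq\rho\,\Sigma_{i'}^\varepsilon .$$
Suppose that $m+I<\dim\mathcal U$. By (4), this subspace contains a nonzero $u\in\mathcal U$ with $\sum_{i'}c_{i'}\tilde\Sigma_{i'}^\varepsilon u=0$. However, the two displays give $|c_i|u^*\tilde\Sigma_i^\varepsilon u>\sum_{i'\ne i}|c_{i'}|u^*\tilde\Sigma_{i'}^\varepsilon u$, which is a contradiction. ∎

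### B.6 Proof of Lemma 6

We may assume that $\sigma_i=1$ and that $Q$ is centered at the origin. Let $\mathcal F_i$ be the complex RKHS of $k_i$ on $\mathbb R^d$. Its squared norm is proportional to $\int|\hat f(\omega)|^2e^{\ell_i^2|\omega|^2/2}d\omega$, and its elements are entire functions. For $w=x+\mathrm iz$, the evaluation functionals satisfy
$$\|\delta_w\|_i=e^{|z|^2/\ell_i^2},\qquad\frac{|\langle\delta_w,\delta_{w'}\rangle_i|}{\|\delta_w\|_i\|\delta_{w'}\|_i}=e^{-|w-w'|^2/2\ell_i^2}. \tag{12}$$

**Extrapolation.** Take $N\asymp1/h$ as in (8). Let $1\le\rho\le\sqrt N/2$ and $|w|\le\rho$. By (8) and the Hahn–Banach theorem, there is a complex measure $\tilde\delta_w$ on $X\cap Q$ that agrees with $\delta_w$ on polynomials of degree less than $N$. Its total variation is at most $(C\rho)^N$.

If $\|f\|_i\le1$, then $|f(w')|\le e^{C|w'|^2}$ by (12). Apply Cauchy's estimate at radius $\sqrt N$ on complex lines through the origin. The Taylor remainder of $f$ of order $N$ is then at most $(C|w'|/\sqrt N)^N$ for $|w'|\le\sqrt N/2$. Using this at $w$ and on $Q$ gives $\|\delta_w-\tilde\delta_w\|_i\le(C\rho/\sqrt N)^N$. Thus, for a small constant $\eta_0$,
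$$\|\delta_w-\tilde\delta_w\|_i\le e^{-N}\qquad\text{for all }i\text{ and all }|w|\le\eta_0\sqrt N. \tag{13}$$
We choose $\eta$ so small that all complex points used below lie in this ball. Note that $e^{-N}|\Gamma|^{1/2}\to0$.

Call a matrix indexed by $\Gamma$ *almost diagonal* if its diagonal entries have modulus one and its other entries have modulus at most $\exp(-(|x-x'|^2+|z-z'|^2)/C)$. For a sufficiently large spacing $R$, Schur's test places its singular values in $[\frac12,\frac32]$.

**The case $\varepsilon=1$.** Put $\gamma_i=2/\ell_i^2$. By (12), the normalized Gram matrix of the $\delta_{x+\mathrm iz}$ is almost diagonal. Hence $\|\sum a_{xz}\delta_{x+\mathrm iz}\|_i\asymp|a|_i$.

Let $u_a$ be the vector of weights of the measure $\sum a_{xz}\tilde\delta_{x+\mathrm iz}$. The squared norm of this measure is $u_a^*K_iu_a$. By (13), replacing $\delta$ with $\tilde\delta$ changes the norm by $o(1)|a|_i$, which proves the claim.

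**The case $\varepsilon=-1$.** Put $b=\max_i\ell_i$ and $\gamma_i=(2/\ell_i^2-1/b^2)^{-1}$. Define
$$f_{xz}(y)=e^{\mathrm iz\cdot y-|y-x|^2/2b^2}\quad(y\in\mathbb R^d),\qquad f_a=\sum a_{xz}f_{xz},\qquad u_a=f_a|_X .$$
A Gaussian integral gives
$$|\langle f_{xz},f_{x'z'}\rangle_i|=C_i\exp\Big(\gamma_i\Big|\frac{z+z'}2\Big|^2-\frac{b^2|z-z'|^2}4-\frac{|x-x'|^2}{4b^2-2\ell_i^2}\Big).$$
The normalized Gram matrix is therefore almost diagonal, and $\|f_a\|_i\asymp|a|_i$. The quantity $u_a^*K_i^{-1}u_a$ is the smallest squared norm of an interpolant of $u_a$, so it is $\lesssim|a|_i^2$.

For the reverse inequality, associate with $(x',z')\in\Gamma$ the point $w'=x'-\mathrm i\gamma_iz'$. The entire extension of $f_{xz}$ satisfies
$$\frac{|f_{xz}(w')|}{e^{\gamma_i|z|^2/2}\,\|\delta_{w'}\|_i}=\exp\Big(-\frac{\gamma_i|z-z'|^2}2-\frac{|x-x'|^2}{2b^2}\Big),$$
so this matrix is almost diagonal as well. Hence there is a unit vector $a'$ such that the functional
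$$\psi=\sum a'_{x'z'}\,\delta_{w'}/\|\delta_{w'}\|_i$$
satisfies $|\psi(f_a)|\ge|a|_i/2$. By (12), $\|\psi\|_i\le2$.

Replacing each $\delta_{w'}$ in the numerators with $\tilde\delta_{w'}$ gives a functional $\tilde\psi$ supported on $X$, with $\|\tilde\psi-\psi\|_i=o(1)$. By the Cauchy–Schwarz inequality,
$$(u_a^*K_i^{-1}u_a)^{1/2}\ge|\tilde\psi(f_a)|/\|\tilde\psi\|_i\gtrsim|a|_i .\qquad∎$$

### B.7 Proof of Lemma 7

The Gram matrices on a grid are Kronecker products. It therefore suffices to take $d=1$ and unit variances, with nodes $x_0,\dots,x_{N-1}$ in a fixed interval $[-b,b]$.

Write $\ell=\ell_{i'}$. Let $\|f\|_i\le1$, and put $F(w)=f(w)e^{w^2/2\ell^2}$. By (12), $|F(w)|\le e^{C|w|^2}$. Cauchy's formula on the circle $|w|=b+\sqrt{m+1}$ bounds the divided differences by
$$|F[x_0,\dots,x_m]|\le C^{m+1}(m+1)^{-m/2}.$$
The function $x^le^{-x^2/2\ell^2}$ has norm $\ell^l\sqrt{l!}$ in $\mathcal F_{i'}$. Expanding the product therefore gives
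$$\Big\|e^{-x^2/2\ell^2}\prod_{l<m}(x-x_l)\Big\|_{i'}\le(b+\ell\sqrt m)^m .$$
Multiply the Newton interpolant of $F$ by $e^{-x^2/2\ell^2}$. The result agrees with $f$ at the nodes, and by the two bounds its norm in $\mathcal F_{i'}$ is at most $C^N$. Thus $K_{i'}^{-1}\preceq C^{2N}K_i^{-1}$, and inverting proves the claim. ∎

## References

Akaho, S. (2004). The e-PCA and m-PCA: Dimension reduction of parameters by information geometry. *Proceedings of IJCNN*.

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Annals of Statistics*, 38.

Bolin, D., and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli*, 29.

Calvo, M., and Oller, J. M. (1990). A distance between multivariate normal distributions based in an embedding into the Siegel group. *Journal of Multivariate Analysis*, 35.

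Castruccio, S. (2026a). A general framework for identifiability and estimation of microergodic parameters: The Matérn model and beyond. arXiv:2612.10006.

Castruccio, S. (2026b). Efficient estimation for Gaussian fields under infill asymptotics: A unified theory. arXiv:2612.19977.

Collins, M., Dasgupta, S., and Schapire, R. E. (2001). A generalization of principal component analysis to the exponential family. *Advances in Neural Information Processing Systems*, 14.

Edmunds, D. E., and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Feldman, J. (1958). Equivalence and perpendicularity of Gaussian processes. *Pacific Journal of Mathematics*, 8.

Hájek, J. (1958). On a property of normal distributions of any stochastic process. *Czechoslovak Mathematical Journal*, 8.

Ishibashi, H., and Akaho, S. (2021). Principal component analysis for Gaussian process posteriors. arXiv:2107.07115.

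Kressner, D., Latz, J., Massei, S., and Ullmann, E. (2020). Certified and fast computations with shallow covariance kernels. arXiv:2001.09187.

Latz, J., Eisenberger, M., and Ullmann, E. (2019). Fast sampling of parameterised Gaussian random fields. *Computer Methods in Applied Mechanics and Engineering*, 348.

Madych, W. R., and Nelson, S. A. (1992). Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *Journal of Approximation Theory*, 70.

Narcowich, F. J., Ward, J. D., and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

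Simon, B. (2005). *Trace Ideals and Their Applications* (2nd ed.). American Mathematical Society.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99.
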